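\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\bfe}{\boldsymbol e}
\newcommand{\bfu}{\boldsymbol u}
\newcommand{\bfv}{\boldsymbol v}
\newcommand{\bfw}{\boldsymbol w}
\newcommand{\bfx}{\boldsymbol x}
\newcommand{\bfy}{\boldsymbol y}
\newcommand{\Ent}{\mathsf H}
\newcommand{\sd}{\bigtriangleup}

\begin{document}

\title{Reconciling Similar Sets: The Rate Within a Factor of Two, and Exactly for Sets of Subexponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
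Two hosts store sets of $q$-ary strings of length $n$ whose symmetric difference consists of at most $t$ blocks, each of size at most $h$ and Hamming diameter at most $\ell$. For fixed $q$, $n,h\to\infty$ and $\ell/n\to\lambda\in(0,1-1/q)$, we determine the exponential growth rate $R$ of the number of such differences. The optimal rate of deterministic one-round reconciliation lies between $R$ and $2R$, which sharpens the bounds of Gabrys and Farnoud. It equals $R$ when the sender stores at most $q^{o(n)}th$ strings. For binary strings and a sender with at most $M\ge th$ of them, we also give a polynomial-time scheme that sends $tn+O(th(\ell\log n+\log M))$ bits and needs no further assumption on the blocks.
\end{abstract}

\section{Introduction}

Let Host $A$ store a set $\cS^A$ of strings and let Host $B$ store a set $\cS^B$. In one-round \textbf{\textit{set reconciliation}}, Host $A$ sends a single message, from which Host $B$ must find the symmetric difference $\cS^A\sd\cS^B$.

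When only the size of the difference is bounded, there are solutions based on polynomial interpolation \cite{MTZ}, error-correcting codes \cite{KLT,DORS}, Bloom filters \cite{EGUV} and perfect hashing \cite{Bel}. The work in \cite{MM} considers approximate reconciliation in metric spaces.

Gabrys and Farnoud \cite{GF} introduced a model in which recovery is exact and the difference is a union of at most $t$ blocks, each of size at most $h$ and diameter at most $\ell$. Let $\chi$ be the least number of distinct messages, and let $\ell/n\to\lambda\in(0,1-1/q)$ and $(\log_qh)/n\to\eta<H_q(\lambda)$ with $h\to\infty$. Their asymptotic result \cite[Theorem 3]{GF} is
\begin{equation}\label{eq:GF}
H_q(\lambda/2)-\eta-o(1)\le\frac{\log_q\chi}{tnh}\le2\bigl(H_q(\lambda)-\eta\bigr)+o(1).
\end{equation}
The two sides come from balls of radius $\ell/2$ and $\ell$, and their ratio is unbounded. We know of no later improvement for this model.

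Our main result, Theorem~\ref{th:main}, replaces the two sides of \eqref{eq:GF} by $R$ and $2R$, where $R$ is the exact growth rate of the number of possible differences. The upper bound is strictly smaller throughout the range of \eqref{eq:GF}. For $t=q^{o(n)}$, the lower bound is strictly larger when $\eta$ is small or $\lambda>2/q$. If Host $A$ stores at most $q^{o(n)}th$ strings, we show that the optimal rate is exactly $R$. For deterministic protocols and sets of unrestricted size, we do not close the factor of two.

To find $R$ we must count sets of given size and diameter. The largest sets of given diameter were found by Kleitman \cite{Kle} and by Ahlswede and Khachatrian \cite{AK}. Horlemann and Ravi \cite{HR} counted sets of given diameter without a constraint on size. We prove that, to first order in the exponent, the Ahlswede--Khachatrian sets also have the fewest distant pairs among all sets of their size (Theorem~\ref{th:far}). The count then follows by the container method of Kleitman and Winston \cite{KW}.

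For $t>1$, the binary scheme in \cite{GF} sends about $t^2n+2th(\ell+t)\log_2n$ bits and needs a set of coordinates that identifies the blocks. We give a scheme without this requirement whose leading term is $tn$. Its length depends on a bound $M\ge th$ on $|\cS^A|$, and is asymptotically optimal when $h(\ell\log n+\log M)=o(n)$.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:bounds} presents the bounds and Section~\ref{sec:scheme} the scheme. Section~\ref{sec:conc} lists what remains open. The asymptotic results are proved in the appendices.

\section{Model and Preliminaries}\label{sec:model}

The alphabet is $\Sigma=\mathbb Z_q$ for a fixed $q\ge2$, and $t,h,\ell$ are positive integers. Two strings in $\Sigma^n$ are \emph{far} if their Hamming distance $d_H$ exceeds $\ell$.

\begin{definition}[\cite{GF}]\label{def:sets}
A \emph{block} is a set of at most $h$ strings, no two of which are far. Let $\cD_t$ be the family of unions of at most $t$ blocks, and let $N_t=|\cD_t|$. We call $(\cS^A,\cS^B)$ \emph{$(t,h,\ell)$-sets} if $\cS^A\sd\cS^B\in\cD_t$.
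\end{definition}

\begin{example}
For $q=2$, $h=4$ and $\ell=2$, the set $\{000,011,101,110\}$ is a block. It lies in no ball of radius $\ell/2$, so the lower bound in \eqref{eq:GF} does not account for blocks of this kind.
\end{example}

From now on $\log$ has base $q$ and $\lg$ has base $2$. Entropy $\Ent$ and divergence $D(\cdot\|\cdot)$ are taken in base $q$. We write $g(p)=\Ent(p,1-p)$, $H_q(p)=g(p)+p\log(q-1)$ and $a^+=\max\{a,0\}$.

\section{Bounds on Information Exchange}\label{sec:bounds}

Let $\cG$ be the graph on the subsets of $\Sigma^n$ in which distinct sets are adjacent when their symmetric difference is in $\cD_t$. A subset of a block is a block, so distinct sets are adjacent in the square $\cG^2$ exactly when their symmetric difference is in $\cD_{2t}$.

Two inputs of Host $A$ need different messages exactly when they are adjacent in $\cG^2$. Hence the least number of messages is the chromatic number $\chi=\chi(\cG^2)$ \cite{KLT}. If $|\cS^A|\le M$ is promised, it is the chromatic number $\chi_M$ of the subgraph of $\cG^2$ induced by the sets of size at most $M$. Note that $\chi_M=\chi$ for $M\ge q^n$.

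\begin{theorem}\label{th:finite}
For all $n,t,h,\ell$ and all integers $M\ge th$,
\[
N_t\le\chi_M\le\min\left\{N_t^2,\ 1+N_t\left(\frac{2eM}{th}\right)^{th}\right\}.
\]
\end{theorem}

\begin{proof}
The family $\cD_t$ is a clique, and every vertex of $\cG^2$ has degree $N_{2t}-1<N_t^2$. This gives $N_t\le\chi_M\le N_t^2$ in the standard way \cite{Orl,KLT}.

For the last bound, take any subgraph on sets of size at most $M$, and suppose its minimum degree is $\delta\ge1$. Let $(S,S')$ be a uniformly random ordered edge, and put $U=S\setminus S'$ and $U'=S'\setminus S$. Then
\[
\log\delta\le\Ent(S'\mid S)\le\Ent(U\mid S)+\Ent(U'\mid U).
\]
The sets $U$ and $U'$ have the same distribution and $|U|+|U'|\le2th$, so $\mathbb E|U|\le th$. Given $S$, the set $U$ is described by an indicator vector of length $M$. Hence
\[
\Ent(U\mid S)\le Mg(\mathbb E|U|/M)\le th\log\frac{eM}{th}.
\]
Also $\Ent(U'\mid U)\le\Ent(U')=\Ent(U)$, and $(U,U')$ is a partition of a member of $\cD_{2t}$. Therefore
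\[
2\Ent(U'\mid U)\le\Ent(U,U')\le\log(2^{2th}N_t^2).
\]
Thus every subgraph has a vertex of degree at most $N_t(2eM/th)^{th}$. Remove such vertices one at a time and color greedily in the reverse order.
\end{proof}

\subsection*{Asymptotic Bounds}

It remains to estimate $N_t$. For $\xi\in[0,1]$, define $\alpha$ and $p$ by
\begin{equation}\label{eq:param}
\xi=\alpha+(1-\alpha)H_q(p),
\end{equation}
where $\alpha=0$ and $p\le1/q$ if $\xi\le H_q(1/q)$, and $p=1/q$ otherwise. Let $T_\xi$ consist of the strings that are arbitrary in the first $\lfloor\alpha n\rfloor$ coordinates and have weight $\lfloor pn'\rfloor$ in the other $n'$. This is the outer layer of an Ahlswede--Khachatrian set. It has size $q^{n\xi+o(n)}$, and its relative diameter tends to
\[
\rho(\xi)=\alpha+2(1-\alpha)p.
\]

For $\theta\ge0$, $p\in[0,1]$ and $0\le b\le\min\{p,1-p\}$, let
\begin{gather}
I(p,b)=2g(p)-\Ent(1-p-b,b,b,p-b),\qquad
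\kappa_\theta=\log\frac{1+(q-2)q^\theta}{q-1},\notag\\
w_\theta(p)=\max_b\{2\theta b+\kappa_\theta(p-b)-I(p,b)\}.\label{eq:w}
\end{gather}
With $\alpha,p$ as in \eqref{eq:param}, put
\begin{align*}
\Psi_\theta(\xi)&=\alpha\log\frac{1+(q-1)q^\theta}{q}+(1-\alpha)w_\theta(p),\\
E(\xi,\lambda)&=\sup_{\theta\ge0}\{\theta\lambda-\Psi_\theta(\xi)\},\\
F(\lambda,\eta)&=\sup\{\xi\in[0,1]:E(\xi,\lambda)>\eta\}.
\end{align*}
We will see that $E$ is the exponent of the probability that two random strings of $T_\xi$ are far. So $F$ marks the largest $T_\xi$ for which this probability is below $1/h$.

\begin{theorem}\label{th:main}
Fix $q\ge2$. Let $n,h\to\infty$ with $\ell/n\to\lambda\in(0,1-1/q)$, $(\log h)/n\to\eta$ and $(\log t)/n\to\tau$, where $0\le\eta,\tau<\infty$. Put
\[
R=\bigl(\min\{F(\lambda,\eta),1-\tau\}-\eta\bigr)^+.
\]
Then $(\log N_t)/(tnh)\to R$, and
\[
R-o(1)\le\frac{\log\chi}{tnh}\le2R+o(1).
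\]
If $th\le M\le th\,q^{\sigma n+o(n)}$ for a constant $\sigma\ge0$, then
\[
R-o(1)\le\frac{\log\chi_M}{tnh}\le R+\min\{R,\sigma\}+o(1).
\]
In particular, for $\sigma=0$ the optimal rate is exactly $R$.
\end{theorem}

The main step is to show that no set does better than $T_\xi$.

\begin{theorem}\label{th:far}
Fix $q\ge2$ and $\xi\in(0,1]$, and let $\ell/n\to\lambda$ with $0<\lambda<\rho(\xi)$. If $\cX\subseteq\Sigma^n$ and $|\cX|\ge q^{n\xi-o(n)}$, then at least $q^{-nE(\xi,\lambda)-o(n)}|\cX|^2$ ordered pairs of strings in $\cX$ are far. The set $T_\xi$ attains this exponent.
\end{theorem}

For $q=2$, the corresponding statement about the sums $\sum_{\bfx,\bfy\in\cX}2^{\theta d_H(\bfx,\bfy)}$ is known. It is a case of a conjecture of Ordentlich, Polyanskiy and Shayevitz \cite{OPS}, which Yu proved building on \cite{YAC}; see \cite[Section 8.5]{YT}. Such a sum may be dominated by a few very distant pairs, so Theorem~\ref{th:far} needs a further argument even for $q=2$.

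The next claim evaluates $F$ and compares it with \eqref{eq:GF}.

\begin{claim}\label{cl:F}
Let $0<\lambda<1-1/q$, $\xi_0=\rho^{-1}(\lambda)$ and $\eta_0=E(\xi_0,\lambda)$. Let $J$ be the smaller root of $2p-\frac q{q-1}p^2=\lambda$.
\begin{enumerate}
\item We have
\[
F(\lambda,0)=\begin{cases}
H_q(J),&\lambda\le\frac{2q-3}{q(q-1)},\\[2pt]
1-\bigl(1-\frac1q-\lambda\bigr)\frac{q-1}{q-2}\log(q-1),&\text{otherwise.}
\end{cases}
\]
\item We have $\eta_0>0$ and
\[
H_q(\lambda/2)\le\xi_0\le F(\lambda,\eta)\le F(\lambda,0)<H_q(\lambda).
\]
The first inequality is strict exactly when $\lambda>2/q$, and the second exactly when $\eta<\eta_0$.
\item If $q=2$, then $\eta_0=I(\lambda/2,\lambda/2)$. For $\eta\le\eta_0$ we then have $F(\lambda,\eta)=H_2(p)$, where $p\in[\lambda/2,J]$ solves $I(p,\lambda/2)=\eta$.
\end{enumerate}
\end{claim}

The function $1-F(\lambda,0)$ has appeared before as Kaipa's Elias--Plotkin bound on the rate of codes \cite{Kai}.

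By part 2), $2R<2(H_q(\lambda)-\eta)$ whenever $\eta<H_q(\lambda)$. The lower bound in \eqref{eq:GF} is derived from $t$ pairwise far strings, whose existence forces $1-\tau\ge H_q(\lambda/2)$. Under this condition $R\ge H_q(\lambda/2)-\eta$. Some values for $\tau=0$ follow.
\begin{center}
\begin{tabular}{ccc|cc|cc}
$q$&$\lambda$&$\eta$&lower bound in \eqref{eq:GF}&upper bound in \eqref{eq:GF}&$R$&$2R$\\\hline
2&0.1&0&0.286&0.938&0.298&0.596\\
2&0.1&0.25&0.036&0.438&0.036&0.073\\
256&0.4&0&0.290&1.042&0.402&0.804
\end{tabular}
\end{center}

If shared randomness and a fixed error probability $\epsilon\in(0,1)$ are allowed, then $R$ is the exact rate for sets of any size. Indeed, a random hash of $\cS^A$ with $\lceil N_t/\epsilon\rceil$ values suffices, and $(1-\epsilon)N_t$ messages are needed already for $\cS^B=\emptyset$.

\section{Reconciling $(t,h,\ell)$-sets}\label{sec:scheme}

In this section $q=2$ and $|\cS^A|\le M$, where $M\ge th$ is known to both hosts. Host $A$ gives each string a short label, chosen so that the labels reveal which strings of $\cS^A$ are close and how they differ. Host $B$ first learns the set of labels. It then needs only one string from each group of close strings. Each block can affect only one group, so $t$ parity symbols suffice to recover these strings.

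The use of syndromes to describe offsets is from \cite{GF}. Letting the sender choose a perfect hash function and correcting in stages follows \cite{Bel}.

We use two standard facts. Both decoders run in deterministic polynomial time.
\begin{enumerate}
\item A set $L$ of at most $d$ nonzero elements of $\mathbb F_{2^a}$ can be recovered from its \emph{$d$-sketch} $(\sum_{z\in L}z^{2i-1})_{i=1}^d$, in time polynomial in $d$ and $a$ \cite{DORS}.
\item Let $\zeta_1,\dots,\zeta_m\in\mathbb F_{2^n}$ be distinct. Given the Reed--Solomon syndrome $(\sum_j\zeta_j^i\bfu_j)_{i=0}^{t-1}$, a vector $(\bfu_1,\dots,\bfu_m)\in\mathbb F_{2^n}^m$ can be recovered from a copy with $e_1$ erasures and $e_2$ errors whenever $e_1+2e_2\le t$ \cite{Roth}.
\end{enumerate}

Number the coordinates by nonzero elements of $\mathbb F_{2^{\lceil\lg(n+1)\rceil}}$, and let $H_\ell\bfx$ be the $\ell$-sketch of the support of $\bfx$. Call a vector \emph{light} if its weight is at most $\ell$. The map $H_\ell$ is linear, and a light $\bfe$ can be recovered from $H_\ell\bfe$.

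Let $k=\lceil\lg(nM^2)\rceil$. For $\gamma\in\mathbb F_{2^k}$, the \emph{label} of $\bfx$ is
\[
G\bfx=\Bigl(H_\ell\bfx,\ \sum_{i=1}^nx_i\gamma^{i-1}\Bigr)\in\mathbb F_2^r,
\qquad r=\ell\lceil\lg(n+1)\rceil+k.
\]
When taking sketches of labels, we append a $1$ and view them as nonzero elements of $\mathbb F_{2^{r+1}}$.

\begin{property}\label{pr:G}
If $\bfx,\bfy\in\cS^A$, $\bfe$ is light and $G(\bfx+\bfy)=G\bfe$, then $\bfx+\bfy=\bfe$.
\end{property}

Taking $\bfe=\boldsymbol0$ shows that such a $G$ is injective on $\cS^A$.

\begin{claim}
Some $\gamma\in\mathbb F_{2^k}$ satisfies Property~\ref{pr:G}, and it can be found in time polynomial in $n$ and $M$.
\end{claim}

\begin{proof}
For each pair $\bfx,\bfy$, at most one light $\bfe$ satisfies $H_\ell\bfe=H_\ell(\bfx+\bfy)$, and it can be computed. If $\bfx+\bfy+\bfe\ne\boldsymbol0$, the pair excludes only the roots of a nonzero polynomial of degree less than $n$. So fewer than $nM^2\le2^k$ values are excluded, and we may try all $\gamma$.
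\end{proof}

\subsection{Encoding}

\begin{enumerate}
\item Choose $\gamma$ satisfying Property~\ref{pr:G}.
\item Let $\bfw_1$ be the $th$-sketch of $G(\cS^A)$.
\item Join two strings of $\cS^A$ if they are not far. In each connected component, call the string with the smallest label the \emph{root}. List the roots $\bfu_1,\dots,\bfu_m$ in the order of their labels.
\item Let $\bfw_2=(\sum_j\zeta_j^i\bfu_j)_{i=0}^{t-1}$, where $\zeta_1,\zeta_2,\dots$ is a fixed enumeration of $\mathbb F_{2^n}$.
\end{enumerate}
The message is $(\gamma,\bfw_1,\bfw_2)$.

\subsection{Decoding}

\begin{enumerate}
\item Let $L^B$ be the set of labels taken by an odd number of strings of $\cS^B$. Add its $th$-sketch to $\bfw_1$ and decode the sum to a set $L'$. Put $L=L^B\sd L'$.
\item Join two labels in $L$ if their sum is $G\bfe$ for a light $\bfe$, and write $\bfe$ on this edge. Let $z_1<\dots<z_m$ be the smallest labels of the components.
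\item If exactly one string of $\cS^B$ has label $z_j$, call it $\bfv_j$. Otherwise let $\bfv_j$ be an erasure.
\item Correct $(\bfv_1,\dots,\bfv_m)$ using $\bfw_2$.
\item Starting from these $m$ strings, add the vectors written on the edges to obtain a string for every label in $L$. Let $\cF$ be the symmetric difference of the resulting set with $\cS^B$.
\end{enumerate}

\begin{theorem}\label{th:scheme}
Let $(\cS^A,\cS^B)$ be binary $(t,h,\ell)$-sets with $|\cS^A|\le M$ and $M\ge th$. Then $\cF=\cS^A\sd\cS^B$. Both algorithms are deterministic and run in time polynomial in $n$ and $M$. The number of bits sent is
\[
tn+th(r+1)+k=tn+O\bigl(th(\ell\lg n+\lg M)\bigr).
\]
\end{theorem}

\begin{proof}
Partition $\Delta=\cS^A\sd\cS^B$ into at most $t$ blocks. Since $G$ is injective on $\cS^A$, the set $G(\cS^A)\sd L^B$ is contained in $G(\Delta)$ and has at most $th$ elements. So step 1) gives $L=G(\cS^A)$. By Property~\ref{pr:G}, step 2) reproduces the encoder's graph with the correct difference on every edge. In particular $z_j=G\bfu_j$.

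Say that a block \emph{touches} $j$ if it contains a string with label $z_j$. If a block touched both $j$ and $j'\ne j$, then $G(\bfu_j+\bfu_{j'})=G\bfe$ for a light $\bfe$. By Property~\ref{pr:G} the two roots would be adjacent, which is impossible. So each block touches at most one index.

If $\bfv_j$ is an erasure, then either $\bfu_j\notin\cS^B$, or $\cS^B\setminus\cS^A$ contains a string with label $z_j$. In both cases some block touches $j$.

If $\bfv_j$ is an error, then $\bfu_j$ and $\bfv_j$ both lie in $\Delta$. They are distinct and $H_\ell(\bfu_j+\bfv_j)=\boldsymbol0$, so they are far. Hence two blocks touch $j$.

It follows that $e_1+2e_2\le t$. Step 4) therefore recovers the roots, and step 5) recovers $\cS^A$. The length and running time follow from the description, since $|\cS^B|\le2M$.
\end{proof}

Every scheme needs at least $\lg N_t\ge\lg\binom{2^n}{t}\ge t(n-\lg t)$ bits. Hence this one is optimal up to a factor $1+o(1)$ whenever $h(\ell\lg n+\lg M)=o(n)$. The lengths in \cite{GF} do not depend on $M$, so those schemes may still be shorter for very large sets.

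\section{Conclusion}\label{sec:conc}

For linear diameter and growing blocks, we found the growth rate $R$ of the number of possible differences. It gives the optimal deterministic one-round rate within a factor of two in general, and exactly when the sender stores at most $q^{o(n)}th$ strings. Two questions remain open. One is the position of the rate in $[R,2R]$ for sets of unrestricted size. The other is whether the term $\lg M$ can be removed from Theorem~\ref{th:scheme}.

\appendices

\section{Couplings of Single Symbols}

Let $P,Q$ be distributions on $\Sigma$, and let $\pi$ be a coupling, that is, the law of a pair $(X,Y)$ with marginals $P$ and $Q$. Put $d(\pi)=\pi(X\ne Y)$ and $\iota(\pi)=D(\pi\|P\otimes Q)\in[0,1]$, and define
\[
W_\theta(P,Q)=\max_\pi\{\theta d(\pi)-\iota(\pi)\}.
\]

Let $P_p=(1-p,\frac p{q-1},\dots,\frac p{q-1})$. We first check that $W_\theta(P_p,P_p)=w_\theta(p)$. Let $b=\pi(X=0,Y\ne0)$. By the chain rule, $\iota(\pi)$ is $I(p,b)$ plus the average divergence from uniform of the law of $(X,Y)$, given which of $X,Y$ are zero. When exactly one is zero, the uniform law is optimal. When neither is, the optimal law is proportional to $q^{\theta\mathbf1[X\ne Y]}$, by the Gibbs variational principle. This law has uniform marginals and contributes $\kappa_\theta(p-b)$. We obtain \eqref{eq:w}. The same principle applied to the uniform distribution gives
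\[
w_\theta(1-1/q)=\log\frac{1+(q-1)q^\theta}{q}.
\]

The objective in \eqref{eq:w} is strictly concave in $b$. So the optimal coupling $\pi_{\theta,p}$ is unique and depends continuously on $(\theta,p)$. With $\alpha,p$ as in \eqref{eq:param}, let
\[
d_\theta(\xi)=\alpha\,d(\pi_{\theta,1-1/q})+(1-\alpha)\,d(\pi_{\theta,p}),
\]
and define $\iota_\theta(\xi)$ in the same way. Both are continuous in $(\theta,\xi)$, and
\begin{equation}\label{eq:tangent}
\Psi_{\theta'}(\xi)\ge\theta'd_\theta(\xi)-\iota_\theta(\xi)\quad\text{for all }\theta'\ge0,\text{ with equality if }\theta'=\theta.
\end{equation}
For $\theta=0$ the optimal couplings are products. Hence $\iota_0=0$ and
\begin{equation}\label{eq:d0}
d_0(\xi)=\alpha\Bigl(1-\frac1q\Bigr)+(1-\alpha)\Bigl(2p-\frac{q}{q-1}p^2\Bigr),
\qquad \theta d_0(\xi)\le\Psi_\theta(\xi)\le\theta d_\theta(\xi).
\end{equation}
The largest value of $d(\pi)$ is $2p$ for two copies of $P_p$ with $p\le1/2$, and $1$ for two uniform distributions. Hence
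\begin{equation}\label{eq:rho}
\theta\rho(\xi)-1\le\Psi_\theta(\xi)\le\theta\rho(\xi).
\end{equation}
Both $d_0$ and $\rho$ are strictly increasing and vanish at $0$.

\begin{lemma}\label{lem:convex}
For each $\theta\ge0$, the function $\Psi_\theta$ is convex and nondecreasing on $[0,1]$, with bounded slope. Moreover, $w_\theta(p)\ge\Psi_\theta(H_q(p))$ for $0\le p\le1-1/q$.
\end{lemma}

\begin{proof}
We drop the subscript $\theta$. Note that $0\le\kappa\le\theta$, and put $y=q^{\theta-\kappa/2}\ge1$. The function
\[
v(p)=w(p)-\kappa p=\max_b\{(2\theta-\kappa)b-I(p,b)\}
\]
is invariant under $p\mapsto1-p$. So $v(p)=\psi(g(p))$ for a continuous function $\psi$.

For $0<p<1/2$ the maximizer is interior and satisfies $b^2=y^2(1-p-b)(p-b)$. Thus
\[
(1-p-b):b:(p-b)=u^2:yu:1
\]
for some $u=q^s>1$. Let $\varphi(s)=\log\frac{yu+1}{u+y}$. Then
\[
g'(p)=\log\frac{u^2+yu}{yu+1}=s-\varphi(s),\qquad
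v'(p)=\log\frac{1-p-b}{p-b}-2g'(p)=2\varphi(s).
\]
We have $\varphi(0)=0$, and
\[
\varphi'(s)=\frac{y^2-1}{y^2+1+y(u+1/u)}
\]
is nonincreasing for $s\ge0$, with values in $[0,\frac{y-1}{y+1}]$. Therefore $s$ decreases as $p$ increases, and $\varphi(s)/s$ is nonincreasing in $s$. It follows that
\[
\psi'(g(p))=\frac{2\varphi(s)/s}{1-\varphi(s)/s}
\]
is nonnegative, bounded and nondecreasing in $p$. So $\psi$ is convex and nondecreasing. For $q=2$ we have $\kappa=0$ and $\Psi=\psi$, which proves the lemma.

Now let $q\ge3$, $m=q-1$ and $\nu^*=\kappa/\log m$. The value $u=mq^{\kappa/2}$ gives $u^2=m(1+(m-1)q^\theta)$ and $yu=mq^\theta$. Then $(u^2+yu)/(yu+1)=m$, so this value corresponds to $p=1/q$. There $\varphi(s)=\kappa/2$, and hence $\psi'(g(1/q))=\nu^*$. By convexity of $\psi$, the function
\[
w(p)-\nu^*H_q(p)=\psi(g(p))-\nu^*g(p)
\]
attains its minimum both at $p=1/q$ and at $p=1-1/q$. So the linear part of $\Psi$, on $[H_q(1/q),1]$, has slope $\nu^*$, and every point $(H_q(p),w(p))$ lies on or above its line. Since $w(p)=\Psi(H_q(p))$ for $p\le1/q$, the stated inequality follows.

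Finally, for $0<p\le1/q$,
\[
\Psi'(H_q(p))=\frac{v'(p)+\kappa}{g'(p)+\log m}
=\nu^*-\bigl(\nu^*-\psi'(g(p))\bigr)\frac{g'(p)}{g'(p)+\log m}.
\]
Both factors in the last term are nonnegative and nonincreasing in $p$. So this slope is nonnegative and nondecreasing, and it ends at $\nu^*$.
\end{proof}

\begin{lemma}\label{lem:W}
For all $\theta\ge0$ and all $P,Q$,
\[
2W_\theta(P,Q)\ge\Psi_\theta(\Ent(P))+\Psi_\theta(\Ent(Q)).
\]
\end{lemma}

\begin{proof}
For probability vectors $f,f'$, let
\[
Z(f,f')=\sum_{a,a'}f_af'_{a'}q^{\theta\mathbf1[a\ne a']}=q^\theta-(q^\theta-1)\langle f,f'\rangle,
\]
and let $\pi_{f,f'}$ be the distribution proportional to the summands. If $D(P\|f)$ and $D(Q\|f')$ are finite, every coupling $\pi$ satisfies
\[
\theta d(\pi)-\iota(\pi)=\log Z(f,f')+D(P\|f)+D(Q\|f')-D(\pi\|\pi_{f,f'}).
\]
Sinkhorn's theorem \cite{Sin} says that the rows and columns of a positive matrix can be rescaled to have any prescribed positive sums with equal totals. Applied on the supports of $P$ and $Q$, it gives $f,f'$ for which $\pi_{f,f'}$ is a coupling. Hence
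\[
W_\theta(P,Q)=\min_{f,f'}\{\log Z(f,f')+D(P\|f)+D(Q\|f')\}.
\]
Since $2\langle f,f'\rangle\le\|f\|_2^2+\|f'\|_2^2$, we have $Z(f,f')^2\ge Z(f,f)Z(f',f')$. Consequently
\[
2W_\theta(P,Q)\ge V(P)+V(Q),\qquad\text{where }V(P)=\min_f\{\log Z(f,f)+2D(P\|f)\}.
\]
Taking $f'=f$ shows also that $V(P)=W_\theta(P,P)$. It remains to prove $V(P)\ge\Psi_\theta(\Ent(P))$.

Fix $\nu>0$ and let $\beta=2/(2+\nu)\in(0,1)$. Minimizing over $P$ first gives
\[
\min_P\{V(P)-\nu\Ent(P)\}=\min_f\Bigl\{\log Z(f,f)-(2+\nu)\log\sum_af_a^\beta\Bigr\},
\]
with the optimal $P$ proportional to $f^\beta$. We find the shape of a minimizing $f$ by the usual equal-variable argument.

Suppose $f$ has three entries $u_1<u_2\le u_3$. For small $\epsilon>0$, the cubic $\prod_j(z-u_j)-\epsilon$ has three positive roots. They have the same first two elementary symmetric functions as the $u_j$, and a larger product. Replacing the $u_j$ by these roots preserves $\sum_af_a$ and $Z(f,f)$, and increases $\prod_j(1+u_j/z)$ for every $z>0$. For a constant $c_\beta>0$,
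\[
u^\beta=c_\beta\int_0^\infty\ln(1+u/z)\,z^{\beta-1}\,dz.
\]
So $\sum_af_a^\beta$ increases, a contradiction.

Thus the $q-1$ smallest entries of $f$ are equal. Up to relabeling, the optimal $P$ is therefore $P_p$ for some $p\le1-1/q$. Since $V(P_p)=w_\theta(p)$, Lemma~\ref{lem:convex} gives, for every $P$,
\[
V(P)-\nu\Ent(P)\ge\min_\xi\{\Psi_\theta(\xi)-\nu\xi\}.
\]
This extends to $\nu=0$ by continuity. Take $\nu\ge0$ to be the slope of a supporting line of $\Psi_\theta$ at $\Ent(P)$.
\end{proof}

The next lemma controls $d$ and $\iota$ separately. This is what allows us to bound a tail probability instead of an exponential moment.

\begin{lemma}\label{lem:couple}
Let $\theta\ge0$, $\xi=\Ent(P)$ and $\xi'=\Ent(Q)$. There is a coupling $\pi$ of $P$ and $Q$ with
\[
d(\pi)\ge\frac{d_\theta(\xi)+d_\theta(\xi')}2,\qquad
\iota(\pi)\le\frac{\iota_\theta(\xi)+\iota_\theta(\xi')}2.
\]
\end{lemma}

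\begin{proof}
Call the right-hand sides $d^*$ and $\iota^*$. The pairs $(d,\iota)$ with $d\le d(\pi)$ and $\iota\ge\iota(\pi)$ for some coupling $\pi$ form a closed convex set. If $(d^*,\iota^*)$ lies outside it, there are $a,b\ge0$ with
\[
ad^*-b\iota^*>\max_\pi\{a\,d(\pi)-b\,\iota(\pi)\}.
\]
As $\iota(\pi)$ is bounded, we may increase $b$ slightly and assume $b>0$. For $\theta'=a/b$, Lemma~\ref{lem:W} and \eqref{eq:tangent} give
\[
\theta'd^*-\iota^*>W_{\theta'}(P,Q)\ge\frac{\Psi_{\theta'}(\xi)+\Psi_{\theta'}(\xi')}2\ge\theta'd^*-\iota^*,
\]
which is a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{th:far}}

We begin with the set $T_\xi$.

\begin{lemma}\label{lem:T}
Let $\xi\in[0,1]$, $\ell/n\to\lambda$ and $E'<E(\xi,\lambda)$. For large $n$, each string of $T_\xi$ is far from at most $q^{-nE'}|T_\xi|$ strings of $T_\xi$.
\end{lemma}

\begin{proof}
Fix $\bfx\in T_\xi$, let $Y$ be uniform on $T_\xi$, and put $k=\lfloor pn'\rfloor$. In the last $n'$ coordinates, let $j$ be the number of positions where $\bfx$ is nonzero and $Y$ is zero. Summing over $j$ gives
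\[
\mathbb E\,q^{\theta d_H(\bfx,Y)}
=\Bigl(\frac{1+(q-1)q^\theta}{q}\Bigr)^{n-n'}
\sum_j\frac{\binom kj\binom{n'-k}j}{\binom{n'}k}\,q^{2\theta j+\kappa_\theta(k-j)}.
\]
By Stirling's formula, the fraction in the sum is $q^{-n'I(k/n',j/n')+O(\log n)}$. So the expectation is $q^{n\Psi_\theta(\xi)+o(n)}$. Apply Markov's inequality with a $\theta$ for which $\theta\lambda-\Psi_\theta(\xi)>E'$.
\end{proof}

We turn to the lower bound. We will couple two random strings of $\cX$ one coordinate at a time, as in Marton's method \cite{Mar}. We use the following consequence of Chebyshev's inequality for martingales:
\begin{itemize}
\item[$(*)$] A sum of $n$ adapted terms with uniformly bounded conditional second moments is within $n^{2/3}$ of the sum of their conditional means, with probability $1-o(1)$.
\end{itemize}
The logarithm of the probability of an outcome, drawn from any distribution on $\Sigma$ or $\Sigma^2$, has a second moment bounded in terms of $q$. So $(*)$ applies to sums of such logarithms.

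Write $E=E(\xi,\lambda)$, which is finite by \eqref{eq:rho}. Also by \eqref{eq:rho}, we can fix $\Theta>0$ with $\Psi_\Theta(\xi)>\Theta\lambda$. Let $\epsilon>0$ be small enough that $\Psi_\Theta(\xi)>\Theta(\lambda+3\epsilon)$.

\emph{Step 1: choosing $\theta$.} Let $\mu$ be uniform on $\cX$. For $\bfx\in\cX$, let $P_i^{\bfx}$ be the law under $\mu$ of the $i$th symbol, given that the earlier symbols agree with $\bfx$. For a function $\phi$ on $[0,1]$, put
\[
\bar\phi(\bfx)=\frac1n\sum_{i=1}^n\phi\bigl(\Ent(P_i^{\bfx})\bigr).
\]
We have $\log|\cX|=-\sum_i\log P_i^{\bfx}(x_i)$. By $(*)$, at least half of the strings in $\cX$ satisfy $\frac1n\sum_i\Ent(P_i^{\bfx})\ge\xi-o(1)$. For these strings, Lemma~\ref{lem:convex} and Jensen's inequality give
\[
\bar\Psi_\theta(\bfx)\ge\Psi_\theta(\xi)-o(1),
\]
uniformly in $\bfx$ and in $\theta\in[0,\Theta]$. In particular, \eqref{eq:d0} gives $\bar d_\Theta(\bfx)\ge\lambda+2\epsilon$ for large $n$.

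For each such $\bfx$, take the least $\theta\in[0,\Theta]$ with $\bar d_\theta(\bfx)\ge\lambda+2\epsilon$. If $\theta=0$, then $\bar\iota_\theta(\bfx)=0\le E$. Otherwise $\bar d_\theta(\bfx)=\lambda+2\epsilon$ by continuity, and \eqref{eq:tangent} gives
\[
\bar\iota_\theta(\bfx)=\theta(\lambda+2\epsilon)-\bar\Psi_\theta(\bfx)\le E+2\Theta\epsilon+o(1).
\]
By uniform continuity, we can round $\theta$ to a finite grid, independent of $n$, while changing $d_\theta$ and $\iota_\theta$ by at most $\epsilon/2$. So there are a single grid point $\theta$ and a set $\cX'\subseteq\cX$ with $|\cX'|\ge c|\cX|$, where $c>0$ is independent of $n$, such that
\begin{equation}\label{eq:good}
\bar d_\theta(\bfx)\ge\lambda+\epsilon,\qquad
\bar\iota_\theta(\bfx)\le E+(2\Theta+1)\epsilon\qquad\text{for all }\bfx\in\cX'.
\end{equation}

\emph{Step 2: passing to $\cX'$.} Let $\mu'$ be uniform on $\cX'$, with conditional laws $Q_i^{\bfx}$. For $X\sim\mu'$, the chain rule gives
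\[
\sum_i\mathbb E\,D(Q_i^X\|P_i^X)=D(\mu'\|\mu)\le\log(1/c).
\]
By Pinsker's inequality, $\frac1n\sum_i\mathbb E\|Q_i^X-P_i^X\|_1\to0$. The maps $P\mapsto d_\theta(\Ent(P))$ and $P\mapsto\iota_\theta(\Ent(P))$ are uniformly continuous. Hence, with probability $1-o(1)$, the bounds \eqref{eq:good} hold for $X$ up to $o(1)$ when each $P_i^X$ is replaced by $Q_i^X$.

\emph{Step 3: coupling.} Generate $(X,Y)$ in order of coordinates, drawing $(X_i,Y_i)$ from the coupling $\pi_i$ of $Q_i^X$ and $Q_i^Y$ given by Lemma~\ref{lem:couple}. Each of $X$ and $Y$ has law $\mu'$. If $\Pi$ is their joint law, then
\[
d_H(X,Y)=\sum_i\mathbf1[X_i\ne Y_i],\qquad
\log\bigl(|\cX'|^2\,\Pi(X,Y)\bigr)=\sum_i\log\frac{\pi_i(X_i,Y_i)}{Q_i^X(X_i)Q_i^Y(Y_i)}.
\]
The $i$th terms have conditional means $d(\pi_i)$ and $\iota(\pi_i)$. Apply $(*)$, Lemma~\ref{lem:couple}, and Step 2 for both $X$ and $Y$. With probability $1-o(1)$ we get
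\[
d_H(X,Y)>\ell\qquad\text{and}\qquad
\Pi(X,Y)\le q^{n(E+(2\Theta+2)\epsilon)}|\cX'|^{-2}.
\]
For large $n$ there are therefore at least $\frac12c^2|\cX|^2q^{-n(E+(2\Theta+2)\epsilon)}$ far pairs. Since $\Theta$ does not depend on $\epsilon$, letting $\epsilon\to0$ proves the bound. Lemma~\ref{lem:T} shows that $T_\xi$ attains it. \qed

\section{Proof of Claim~\ref{cl:F}}

We first record three properties of $E$. By Lemma~\ref{lem:convex} it is nonincreasing in $\xi$. By \eqref{eq:rho} it is finite exactly when $\rho(\xi)\ge\lambda$. By \eqref{eq:d0} and the continuity of $d_\theta$, it is positive exactly when $d_0(\xi)<\lambda$.

It is also strictly decreasing where it is finite and positive. To see this, let $0<\xi'<\xi$ and $c=(\xi/\xi'-1)d_0(\xi')>0$. Convexity and $\Psi_\theta(0)=0$ give
\[
\Psi_\theta(\xi)\ge(\xi/\xi')\Psi_\theta(\xi')\ge\Psi_\theta(\xi')+c\theta.
\]
Thus $\theta\lambda-\Psi_\theta(\xi)\le\min\{\theta\lambda,\,E(\xi',\lambda)-c\theta\}$, and
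\begin{equation}\label{eq:strict}
E(\xi,\lambda)\le\frac{\lambda}{\lambda+c}\,E(\xi',\lambda).
\end{equation}

1) We have $F(\lambda,0)=d_0^{-1}(\lambda)$. Invert the formula in \eqref{eq:d0}, using $H_q(1/q)=1-(1-2/q)\log(q-1)$.

2) Since $d_0(\xi_0)<\rho(\xi_0)=\lambda$, we have $\eta_0>0$. If $\lambda\le2/q$, then $\xi_0=H_q(\lambda/2)$. Otherwise $\xi_0=1-(1-\lambda)\log(q-1)$, which is the tangent at $2/q$ to the strictly concave function $H_q(\lambda/2)$. This settles the first inequality.

For $\xi<\xi_0$ we have $E(\xi,\lambda)=\infty$. So $F\ge\xi_0$, with equality if $\eta\ge\eta_0$. As a supremum of continuous functions, $E(\cdot,\lambda)$ is lower semicontinuous, so $F>\xi_0$ if $\eta<\eta_0$. The third inequality is immediate.

For the last, let $\alpha,p$ correspond to $\xi=F(\lambda,0)$. Then $\alpha<1$ and $0<p<1-1/q$, so $\alpha(1-1/q)+(1-\alpha)p<d_0(\xi)=\lambda$. Concavity of $H_q$ gives
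\[
\xi\le H_q\bigl(\alpha(1-1/q)+(1-\alpha)p\bigr)<H_q(\lambda).
\]

3) For $q=2$ we have $\Psi_\theta(H_2(p))=\max_b\{2\theta b-I(p,b)\}$. The function $I(p,\cdot)$ is convex, with minimum $0$ at $p(1-p)$. By Legendre duality, $E(H_2(p),\lambda)=I(p,\lambda/2)$ for $\lambda/2\le p\le J$. This is continuous in $p$, and by \eqref{eq:strict} it decreases strictly from $\eta_0$ to $0$. \qed

\section{Proof of Theorem~\ref{th:main}}

By Theorem~\ref{th:finite}, it suffices to prove $(\log N_t)/(tnh)\to R$. Write $F=F(\lambda,\eta)$.

\emph{Lower bound.} We may assume $R>0$. Fix $\xi$ with $\eta<\xi<\min\{F,1-\tau\}$, so that $E(\xi,\lambda)>\eta$. Let $T=T_\xi$, and let $K$ be the largest number of strings of $T$ that are far from one string of $T$. By Lemma~\ref{lem:T} and the choice of $\xi$, for large $n$,
\[
h(K+1)\le|T|/4,\qquad t|T|\le q^n/2.
\]
A random translate of $T$ has on average at least half of its strings outside any given set of size at most $q^n/2$. So we can successively choose disjoint sets $T^{(1)},\dots,T^{(t)}$, each consisting of at least half of a translate of $T$.

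In each $T^{(j)}$, choose $h$ distinct strings in turn, no two of them far. Every step has at least $|T|/4$ options, so $T^{(j)}$ contains at least $(|T|/4)^h/h!$ blocks. By disjointness,
\[
N_t\ge\Bigl(\frac{|T|}{4h}\Bigr)^{th}=q^{tnh(\xi-\eta-o(1))}.
\]
Now let $\xi$ increase to $\min\{F,1-\tau\}$.

\emph{Upper bound.} A set of size $a$ has at most
\begin{equation}\label{eq:subsets}
\bigl(e\max\{a/k,1\}\bigr)^k
\end{equation}
subsets of size at most $k$. With $a=q^n$ and $k=th$, this gives $(\log N_t)/(tnh)\le(1-\tau-\eta)^++o(1)$. Since $N_t\le N_1^t$, it remains to prove
\begin{equation}\label{eq:goal}
\frac{\log N_1}{nh}\le(F-\eta)^++o(1).
\end{equation}

\emph{The case $\eta=0$.} Write a nonempty block as the rows of an $h\times n$ array, repeating rows if necessary. Let $P_i$ be the empirical distribution of column $i$. The mean distance between two independent random rows is $\sum_i(1-\|P_i\|_2^2)$, and this is at most $\ell$.

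For $\theta=0$ the coupling in Lemma~\ref{lem:couple} must be the product, so $1-\|P\|_2^2\ge d_0(\Ent(P))$ for every $P$. Moreover, $d_0=\lim_{\theta\to0}\Psi_\theta/\theta$ is convex. Therefore
\[
\frac1n\sum_i\Ent(P_i)\le d_0^{-1}(\ell/n)=F+o(1).
\]
There are at most $(h+1)^{qn}$ choices of $(P_1,\dots,P_n)$, and at most $q^{h\sum_i\Ent(P_i)}$ arrays for each choice. As $h\to\infty$, \eqref{eq:goal} follows.

\emph{The case $\eta>0$.} By Claim~\ref{cl:F}, $F<1$. Fix $F<\xi'<\xi\le1$. Then $E(\xi',\lambda)\le\eta$, so $\rho(\xi)>\rho(\xi')\ge\lambda$. By \eqref{eq:strict} we can choose $\eta'$ with $E(\xi,\lambda)<\eta'<\eta$. Theorem~\ref{th:far} holds for every sequence of sets. So for large $n$, every $\cX$ with $|\cX|\ge q^{n\xi}$ contains a string that is far from at least $q^{-n\eta'}|\cX|$ of its members.

Given a block $\cB$, we run the algorithm of \cite{KW}. Start with $\cX=\Sigma^n$ and $\cB_0=\emptyset$. While $|\cX|\ge q^{n\xi}$, let $\bfx\in\cX$ be the lexicographically first string that is far from at least $q^{-n\eta'}|\cX|$ members of $\cX$.
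\begin{itemize}
\item If $\bfx\notin\cB$, delete $\bfx$ from $\cX$.
\item If $\bfx\in\cB$, move $\bfx$ from $\cX$ to $\cB_0$, and delete from $\cX$ all strings far from $\bfx$.
\end{itemize}
At all times $\cB_0\subseteq\cB\subseteq\cB_0\cup\cX$. Each step of the second kind multiplies $|\cX|$ by at most $1-q^{-n\eta'}$. Hence at the end
\[
|\cB_0|\le1+q^{n\eta'}n\ln q=o(h).
\]
The final $\cX$ is determined by the final $\cB_0$, because the run on input $\cB_0$ is identical to the run on input $\cB$.

So $\cB$ is specified by one of $q^{o(nh)}$ sets $\cB_0$, together with at most $h$ strings from a known set of size less than $q^{n\xi}$. By \eqref{eq:subsets},
\[
\frac{\log N_1}{nh}\le(\xi-\eta)^++o(1).
\]
Letting $\xi$ decrease to $F$ proves \eqref{eq:goal}. \qed

\end{document}
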